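\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rg}{rg}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniqueness conditions for image classes and sharp phase transitions in total variation-regularized fan-beam CT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when total variation (TV) minimization recovers an image from fan-beam computed tomography (CT) data. J\o rgensen, Kruschel and Lorenz showed that a strict dual certificate and an injectivity condition guarantee uniqueness for a given image. We prove that for the fully discrete, deterministic fan-beam matrix, the certificate of one random image decides uniqueness for its whole class. This holds for isotropic and anisotropic TV and for images with independent pixels and any continuous distribution of nonzero gray values. The injectivity test is redundant, and the certificate condition is both necessary and sufficient. We exclude only an interval of sparsities and an interval of test values, of lengths polynomially small in the number of views. We then prove a sharp phase transition for anisotropic TV, for $\ell^1$-minimization with signed spikes, and for isotropic TV with high-contrast images. Up to logarithmic factors, it occurs where the number of nonzeros equals the number of measurements.
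\end{abstract}

\section{Introduction}

Total variation (TV) regularization allows exact reconstruction from far fewer x-ray measurements than there are pixels. To plan a scan, one needs to know how many views suffice for a \emph{class} of images, since the image itself is unknown. For Gaussian matrices, compressed sensing answers this question with a sharp phase transition \cite{DT,ALMT}. Computed tomography (CT) matrices are sparse and deterministic, and that theory does not apply to them.

J\o rgensen, Kruschel and Lorenz \cite{JKL} approached the question through testable uniqueness conditions. An image $x$ is the unique minimizer for its data if a certain conic program has optimal value $t^\star(x)<1$ and the system matrix is injective on a subspace determined by $x$. These conditions are also necessary for the $\ell^1$-norm and for anisotropic TV; see also \cite{ZYY,KP}. For isotropic TV, necessity was conjectured in \cite{JKL}. Fadili, Nghia and Tran \cite{FNT} later showed that the conditions characterize sharp minimizers, a property strictly stronger than uniqueness for general group-sparsity problems. Exact characterizations of uniqueness are given in \cite{FNT,FNP} and of stable recovery in \cite{NPV}.

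For isotropic TV, each of these results concerns only the tested image and those with the same gradient directions. The experiments in \cite{JKL,JSHP,JS} indicate much more. Independent images of equal sparsity almost always give the same answer, the sufficient test almost always agrees with reconstruction, and the answer changes abruptly across a curve in the phase diagram. A theoretical explanation is asked for in \cite{JKL}, and we are not aware of one. The average-case results of \cite{PS,DPSS} concern special geometries from discrete tomography. Alberti et al.\ \cite{AFST} treat wavelet sparsity with random angles and a continuous detector, using a number of views proportional to the sparsity up to logarithms. The recent work \cite{Proj} establishes the Gaussian threshold for basis pursuit with deterministic matrices whose row-space projection satisfies an $\ell^4$ bound. Its main theorem does not concern TV, and we do not know whether CT matrices satisfy its hypothesis.

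The present work strengthens the uniqueness theorems of \cite{JKL} for the line-intersection fan-beam matrix with $K$ equiangular views of an $N$-by-$N$ grid. The images have independent pixels, each nonzero with probability $p$. Let $\varepsilon=K^{-\kappa}$, where $\kappa>0$ is an absolute constant. First, for all $p$ outside one interval of length $\varepsilon$, a single test decides the class (Theorem~\ref{thm:class} and Corollary~\ref{cor:class}). If $t^\star<1-\varepsilon$ for one sample, then a new sample is the unique minimizer for its data, and no injectivity test is needed. If $t^\star>1+\varepsilon$, then a new sample is not a minimizer at all. The error probability is exponentially small in a power of $K$. Second, for three families of classes the transition from recovery to failure takes place within an interval of densities of length $\varepsilon$ (Theorem~\ref{thm:sharp}). Third, recovery persists up to $p=(K/N)(\log N)^{-O(1)}$, which is optimal apart from the logarithm (Theorem~\ref{thm:location}).

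The principle that a null space without localized vectors forces a sharp threshold is familiar from coding theory \cite{TZ}. Our probabilistic tools are Talagrand's inequality \cite{Tal} and the symmetrization and contraction principles \cite{LT}. The main new steps are a delocalization estimate for null vectors of the fan-beam matrix (Theorem~\ref{thm:spread}) and an inequality by which bounded TV certificates force injectivity (Lemma~\ref{lem:inj}).

Section~\ref{sec:model} fixes the imaging model, the regularizers and the image classes. Section~\ref{sec:null} analyzes the null space. Section~\ref{sec:unique} gives the uniqueness conditions for classes, and Section~\ref{sec:phase} derives the phase transitions. Section~\ref{sec:conclusion} states what remains open.

\section{Sparse image reconstruction from fan-beam data}\label{sec:model}

\subsection{Imaging model}

Consider an $N$-by-$N$ grid of unit pixels centered at the origin. The image domain $\Omega$ consists of the $n$ pixels whose centers have distance at most $r_0$ from the origin, where $N/4\le r_0\le N/2$. The sources $z_1,\dots,z_K$ are equally spaced on the circle of radius $2N$. Each emits a fan that contains all pixels of $\Omega$ and consists of rays with constant angular spacing $\alpha$, where
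\[
1/4\le 2N\alpha\le 3/5 .
\]
The entries of $\A\in\RR^{m\times n}$ are the intersection lengths of rays and pixels. Rays that miss $\Omega$ are not counted, so $m$ is of order $NK$.

With $2N$ rays per view, $2N\alpha$ is essentially the fan angle in radians, so the angle $28.07^\circ$ of \cite{JKL} is allowed. We read the distance $2N$ in \cite{JKL} as the radius of the source circle. For large $N$ that angle then covers $r_0=0.48N$, and $29^\circ$ covers $r_0=N/2$.

Throughout, $c,C>0$ are absolute constants whose values may change. We assume $K_0\le K\le N$ for a sufficiently large absolute constant $K_0$, and $\ker\A\ne\{0\}$.

\subsection{Sparse regularization and the uniqueness test}

An image $x\in\RR^\Omega$ is called a \emph{minimizer} if it solves
\[
\min_y R(y)\quad\text{subject to}\quad \A y=\A x,\qquad\text{where } R(y)=\sum_i\|D_iy\|_2 .
\]
Each linear map $D_i$ involves only the pixels in a \emph{stencil} $B_i\subset\Omega$. We consider the three regularizers of \cite{JKL}, with Neumann boundary conditions and zero rows removed.
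\begin{itemize}
\item L1: $B_i=\{u\}$ and $D_iy=y(u)$.
\item ATV: $B_i=\{u,u+e_j\}$ with $j\in\{1,2\}$, and $D_iy=y(u+e_j)-y(u)$.
\item ITV: $B_i=\{u,u+e_1,u+e_2\}\cap\Omega$ with $u\in\Omega$ and $|B_i|\ge2$, and $D_iy=(y(u')-y(u))_{u'\in B_i\setminus\{u\}}$.
\end{itemize}
In each case a stencil has at most three pixels, a pixel lies in at most four stencils, and no stencil is contained in another.

Write $R_J(y)=\sum_{i\in J}\|D_iy\|_2$ and $I=I(x)=\{i:D_ix\ne0\}$. Put $s_i(x)=D_ix/\|D_ix\|_2$ for $i\in I$ and $s_i(x)=0$ otherwise. The test of \cite{JKL} computes
\[
t^\star(x)=\inf\Big\{t\ge0:\ \exists\,Y \text{ with } \sum_iD_i^TY_i\in\rg\A^T,\ \ Y_i=s_i(x)\ (i\in I),\ \ \|Y_i\|_2\le t\ (i\notin I)\Big\},
\]
where $\inf\emptyset=\infty$.

\begin{theorem}[{\cite[Theorems 3.1, 3.2 and 3.4]{JKL}}]\label{thm:JKL}
The image $x$ is the unique minimizer if
\[
\textup{(C1)}\quad t^\star(x)<1,\qquad\qquad \textup{(C2)}\quad R_{I^c}(h)>0\ \text{ for all } h\in\ker\A\setminus\{0\}.
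\]
For \textup{L1} and \textup{ATV} these conditions are also necessary.
\end{theorem}

\subsection{Image classes}

A probability measure $\nu$ on $\RR$ is \emph{admissible} if it has no atoms and, in the L1 case only, gives positive mass to both half-lines. The random image $X_p$ has independent pixels. Each is drawn from $\nu$ with probability $p$ and is zero otherwise. Almost surely,
\begin{equation}\label{eq:support}
I(X_p)=\{i:B_i\cap S\ne\emptyset\},\qquad S=\operatorname{supp}X_p .
\end{equation}
The uniform distributions on $[0,1]$ and $[-1,1]$ give the \textbf{spikes} and \textbf{signed-spikes} classes of \cite{JKL}, with a binomial number of nonzeros. For TV, the former is also equivalent to the \textbf{truncated-uniform} class with a continuum of gray values, whose pixels are $\min(U,p)$ with $U$ uniform on $[0,1]$.

\section{The null space of the fan-beam matrix}\label{sec:null}

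In this section we show that neither a null vector nor its gradient can have much of its mass at one pixel. Label each pixel by its upper right corner, extend images by zero, and put $\partial_jh(u)=h(u+e_j)-h(u)$. Let $\Gamma$ be the set of grid vertices in the disk of radius $0.6N$. Sums over points run over $\Gamma$.

Let $(r_k(u),\psi_k(u))$ be polar coordinates about $z_k$, with the angle measured from one of the rays, and put $y_k=\psi_k/\alpha$. The rays correspond to integer values of $y_k$. On the disk of radius $0.6N$ we have $0.17\le\alpha r_k\le1$. Thus $y_k$ is $6$-Lipschitz there, and its second derivatives are $O(1/N)$. For $b\ge1$ define
\[
F_b(u,v)=\frac1K\,\#\{k:|y_k(u)-y_k(v)|\le b\}.
\]
If $k$ is counted here, then $u$ lies within distance $b$ of the line through $z_k$ and $v$. As a source moves around its circle, the direction of this line turns at a rate between two positive absolute constants. Hence
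\begin{equation}\label{eq:F}
F_b(u,v)\le C\Big(\frac b{|u-v|}+\frac1K\Big),\qquad \sum_uF_b(u,v)\le CbN .
\end{equation}

\subsection{Mixed differences}

We first estimate $\partial_1\partial_2h$. The proof starts from the truncated-power formula for the projection of a pixel, cf.\ \cite{ENU}, and treats aliasing by Poisson summation, as is customary in tomographic sampling theory \cite{Nat}.

\begin{lemma}\label{lem:mixed}
There is an absolute constant $a\in(0,1/4)$ with the following property. Let $h\in\ker\A$, $\mu=\partial_1\partial_2h$, $v\in\Gamma$ and $2\le L\le K^{1/3}$. Then
\[
|\mu(v)|\le CL^{-4a}W,\qquad\text{where } W=\sum_uw_0(u,v)|\mu(u)|,\quad w_0=\min(1,LF_{14L}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: equations for $\mu$.} Let $g$ be affine with unit gradient $(\omega_1,\omega_2)$. The distributional mixed derivative of $g_+=\max(g,0)$ is $\omega_1\omega_2$ times arc length on the line $g=0$. Integrating over each pixel gives
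\[
\sum_u\mu(u)g_+(u)=\omega_1\omega_2\int_{g=0}h .
\]
Apply this to $g_t=r_k\sin(\psi_k-t\alpha)$ for $t\in\ZZ$ with $t$ within distance $2$ of $y_k(\Gamma)$. The right side vanishes, because the line is either measured or misses $\Omega$. With $\Lambda(y)=(1-|y|)_+$, the identity $g_{t-1}-2\cos\alpha\,g_t+g_{t+1}=0$ yields
\[
(g_{t-1})_+-2\cos\alpha\,(g_t)_++(g_{t+1})_+=r_k\sin\big(\alpha\Lambda(y_k-t)\big)
\]
on $\Gamma$. Therefore $T_k\mu=0$ for every $k$, where
\[
(T_kf)(t)=\sum_uf(u)\,\frac{r_k(u)}{r_k(v)}\,\frac{\sin(\alpha\Lambda(y_k(u)-t))}{\alpha},\qquad t\in\ZZ .
\]

\emph{Step 2: localization.} We have $w_0(u,v)=1$ for $|u-v|\le2L$. By the pigeonhole principle there is $L_1\in[L,2L-\sqrt L]$ such that the restriction $\mu_2$ of $\mu$ to $L_1<|u-v|\le L_1+\sqrt L$ has $\|\mu_2\|_1\le2WL^{-1/2}$. Write $\mu=\mu_1+\mu_2+\mu_3$, with $\mu_1$ the inner and $\mu_3$ the outer part. Note that $\|\mu_1\|_1\le W$. For $u'\in\operatorname{supp}\mu_1$ and $u\in\operatorname{supp}\mu_3$, \eqref{eq:F} and the Lipschitz bound give
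\[
F_2(u,u')\le\min\big(CL^{-1/2},F_{14L}(u,v)\big)\le CL^{-1/2}w_0(u,v).
\]
The columns $u,u'$ of $T_k$ have bounded norms and are orthogonal if $|y_k(u)-y_k(u')|>2$. Consequently
\begin{equation}\label{eq:energy}
\frac1K\sum_k\|T_k\mu_1\|_2^2=-\frac1K\sum_k\inner{T_k\mu_1}{T_k(\mu_2+\mu_3)}\le CW^2L^{-1/2}.
\end{equation}

\emph{Step 3: passage to parallel rays.} Let $\theta\in[0,\pi)$ and $\omega=(\cos\theta,\sin\theta)$. The line through $v$ with normal $\omega$ meets the source circle in two points whose distances from $v$ have product $4N^2-|v|^2$. The nearer one thus has distance at most $2N$. Let $z_k$, $k=k(\theta)$, be a source closest to it. Then
\[
\delta=\delta(\theta):=\alpha r_k(v)\in[0.17,\,0.61],
\]
and each $k$ is used for a set of angles of measure at most $C/K$. Since $L^3\le K\le N$, Taylor's formula gives
\[
y_k(u)=y_k(v)\pm\omega\cdot(u-v)/\delta+O(1/L)\qquad\text{for }|u-v|\le2L,
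\]
with a sign depending only on $\theta$. Define
\[
f_\theta(t)=\sum_u\mu_1(u)\,\Lambda\big(y_k(v)\pm\omega\cdot(u-v)/\delta-t\big).
\]
Then $\|f_\theta\|_1\le W$ and $\|f_\theta-T_k\mu_1\|_1\le CW/L$. By \eqref{eq:energy},
\begin{equation}\label{eq:energy2}
\int_0^\pi\|f_\theta\|_2^2\,d\theta\le CW^2L^{-1/2}.
\end{equation}

\emph{Step 4: aliasing.} Write points of $Q=[-\frac12,\frac12]^2$ as $\xi=\lambda\omega$, so that $|\lambda|\le1/\sqrt2$ and $d\xi=|\lambda|\,d\lambda\,d\theta$. Put
\[
G(\xi)=\Big|\sum_u\mu_1(u)e^{2\pi i\xi\cdot(u-v)}\Big|,\qquad \Phi(\lambda\omega)=\Big|\sum_tf_\theta(t)e^{2\pi i\delta\lambda t}\Big|.
\]
The first formula defines an even, $\ZZ^2$-periodic function on $\RR^2$. We have $\Phi\le W$ and $|\delta\lambda|\le0.432$. Parseval's identity and \eqref{eq:energy2} therefore give, for $q\ge2$,
\begin{equation}\label{eq:Phi}
\int_Q\Phi^q\le CW^qL^{-1/2}.
\end{equation}
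Let $\hat\Lambda(z)=(\sin\pi z/\pi z)^2$. Poisson summation gives
\[
\sum_t\Lambda(y-t)e^{2\pi izt}=\sum_{j\in\ZZ}\hat\Lambda(z+j)e^{2\pi i(z+j)y}.
\]
The weights $\hat\Lambda_j=\hat\Lambda(\delta\lambda+j)$ sum to one, as $y=0$ shows. They satisfy $\hat\Lambda_0\ge\hat\Lambda(0.432)>0.51$ and $\hat\Lambda_j\le j^{-2}$ for $j\neq0$. With $G_j(\lambda\omega)=G((\lambda+j/\delta)\omega)$, it follows that
\begin{equation}\label{eq:alias}
0.51\,G\le\Phi+\sum_{j\ne0}\hat\Lambda_jG_j\quad\text{on }Q,\qquad \sum_{j\ne0}\hat\Lambda_j\le0.49 .
\end{equation}
For $j\ne0$ and fixed $\theta$, substitute $\lambda'=\lambda+j/\delta$, so that $c|j|\le|\lambda'|\le C|j|$. By periodicity,
\[
\int_QG_j^q\le\frac C{|j|}\int_{|\xi|\le C|j|}G^q\le C|j|\int_QG^q,
\]
with $C$ independent of $q$. For all $q$ above an absolute constant, $\sum_{j\ne0}j^{-2}(|j|^{1/(q-1)}-1)\le0.01$, and so $\sum_{j\ne0}\hat\Lambda_j|j|^{1/(q-1)}\le\frac12$. H\"older's inequality then gives
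\[
\int_Q\Big(\sum_{j\ne0}\hat\Lambda_jG_j\Big)^q\le2^{1-q}\sum_{j\ne0}|j|^{-3}\int_QG_j^q\le C2^{-q}\int_QG^q .
\]
Fix an absolute $q$ so large that also $C2^{-q}\le0.505^q$. Taking norms in \eqref{eq:alias} gives $0.005\|G\|_{L^q(Q)}\le\|\Phi\|_{L^q(Q)}$. Fourier inversion gives $|\mu(v)|\le\|G\|_{L^q(Q)}$, so \eqref{eq:Phi} proves the lemma with $a=1/(8q)$.
\end{proof}

\subsection{Delocalization of null vectors}

\begin{theorem}\label{thm:spread}
Let $h\in\ker\A$.
\begin{enumerate}
\item[(i)] Let $2\le L\le K^{1/3}$ and $w=\min(1,LF_{40L})$. For each $f\in\{h,\partial_1h,\partial_2h\}$ and $v\in\Gamma$,
\[
|f(v)|\le CL^{-a}\sum_uw(u,v)|f(u)| .
\]
\item[(ii)] For \textup{ATV} and \textup{ITV}, $\|\partial_1h\|_1+\|\partial_2h\|_1\le CR(h)$.
\end{enumerate}
In particular, for all three regularizers and $d=cK^{a/3}$,
\begin{equation}\label{eq:spread}
R\text{ is a norm on }\ker\A,\qquad \max_i\|D_ih\|_2\le R(h)/d\quad\text{for all }h\in\ker\A .
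\end{equation}
\end{theorem}

\begin{proof}
(i) We may assume $f(v)\ne0$. Denote the sum by $W_f$, and note that $w(u,v)=1$ for $|u-v|\le3L$. Each $\mu(u)$ is a signed sum of at most four values of $f$ within distance $\sqrt2$ of $u$. Lemma~\ref{lem:mixed} and the Lipschitz bound for $y_k$ therefore give $|\mu(v')|\le CL^{-4a}W_f$ for $|v'-v|\le2L$. For every lattice function $g$ and integer $J\ge1$,
\[
|g(z)|\le\frac1J\sum_{0\le l<J}|g(z+le_j)|+J\max_{0\le l<J}|\partial_jg(z+le_j)| .
\]
Use this with $(g,j)=(\partial_1h,2)$ or $(\partial_2h,1)$ and $J=\lceil L^{2a}\rceil$. This proves the claim for $f=\partial_1h$ and $f=\partial_2h$. For $f=h$ it shows that $|\partial_1h(z)|\le CL^{-2a}W_h$ for $|z-v|\le L$. A second application, with $(g,j)=(h,1)$ and $J=\lceil L^a\rceil$, proves the claim for $h$.

(ii) We must bound the jumps across the boundary of $\Omega$, which $R$ does not count. Let $V\le\sqrt2R(h)$ be the anisotropic TV of $h$. Let $Q_0\subset\Omega$ be the square block of pixels with centers in $[-r_0/\sqrt2,r_0/\sqrt2]^2$, and let $\bar h$ be the mean of $h$ on $Q_0$. The discrete Poincar\'e inequality on a square gives $\sum_{Q_0}|h-\bar h|\le CNV$.

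To a pixel of $\Omega$ with center $(x_1,x_2)$, assign its row if $|x_1|\ge|x_2|$ and its column otherwise. This row or column meets $\Omega$ in an interval that crosses $Q_0$. So $|h-\bar h|$ at the pixel is at most the variation along this interval plus the mean of $|h-\bar h|$ over its part in $Q_0$. Summed over all rows and columns that cross $Q_0$, these bounds total at most $CV$. Each row or column is assigned to at most $N$ pixels, and to at most $C$ pixels with centers farther than $r_0-1$ from the origin. For the set $\partial\Omega$ of pixels of $\Omega$ with a neighbor outside $\Omega$, we obtain
\[
\sum_\Omega|h-\bar h|\le CNV,\qquad \sum_{\partial\Omega}|h-\bar h|\le CV .
\]
Let $\ell_u$ be the total length of the rays of the first view within pixel $u$. Then $0\le\ell_u\le C$, $\sum_\Omega\ell_u\ge cN^2$ and $\sum_\Omega\ell_uh(u)=0$. Hence $|\bar h|\le CV/N$. Since $|\partial\Omega|\le CN$, we get $\sum_{\partial\Omega}|h|\le CV$, which proves (ii).

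Finally, \eqref{eq:spread} follows from (ii) and from (i) with $L=K^{1/3}$.
\end{proof}

\section{Necessary and sufficient conditions for uniqueness in an image class}\label{sec:unique}

Until Corollary~\ref{cor:class}, $\A$ may be any matrix with a nontrivial null space that satisfies \eqref{eq:spread}. The set $H=\{h\in\ker\A:R(h)=1\}$ is then compact and symmetric. For $0\le\tau\le2$ and $I=I(x)$, define
\[
Z_\tau(x)=\max_{h\in H}\Big[\sum_i\inner{s_i(x)}{D_ih}-\tau R_{I^c}(h)\Big],\qquad M(x)=\min_{h\in H}R_{I^c}(h).
\]
Condition (C2) says that $M(x)>0$. Write $\bar Z_\tau(p)=\EE Z_\tau(X_p)$ and $\bar M(p)=\EE M(X_p)$. By \eqref{eq:support}, $\bar M$ does not depend on $\nu$. It is continuous and nonincreasing, with $\bar M(0)=1$ and $\bar M(1)=0$.

\subsection{Duality and concentration}

The first lemma is the standard duality between certificates and null space conditions, cf.\ \cite{FNT}.

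\begin{lemma}\label{lem:dual}
We have $t^\star(x)\le\tau$ if and only if $Z_\tau(x)\le0$. The image $x$ is a minimizer if and only if $t^\star(x)\le1$. If $Z_1(x)\le-\gamma$ with $0<\gamma\le1$, then $t^\star(x)\le1-\gamma$ and \textup{(C2)} holds.
\end{lemma}

\begin{proof}
The inequality $Z_\tau(x)\le0$ says that the functional $h\mapsto\sum_i\inner{s_i(x)}{D_ih}$ is dominated by $\tau R_{I^c}$ on $\ker\A$. By the Hahn--Banach theorem, this holds exactly when it equals $-\sum_{i\notin I}\inner{Y_i}{D_ih}$ on $\ker\A$ for some $Y$ with $\|Y_i\|_2\le\tau$. This is the first claim. For $\tau=1$, the expression being maximized is minus the directional derivative of $R$ at $x$ along $-h$, which gives the second. For the third, note that $Z_{1-\gamma}\le Z_1+\gamma$. Moreover, if $R_{I^c}(h)=0$ for some $h\in H$, then $h$ or $-h$ shows that $Z_1(x)\ge0$.
\end{proof}

\begin{lemma}\label{lem:conc}
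If $f=Z_\tau$ or $f=-M$, then $\PP(|f(X_p)-\EE f(X_p)|\ge t)\le Ce^{-cdt^2}$ for all $t>0$.
\end{lemma}

\begin{proof}
We use the following form of the convex distance inequality \cite{Tal}. Suppose that for each $x$ there is a nonnegative vector $b(x)$ with $\|b(x)\|_2\le v$ such that $f(x)\le f(y)+\sum_{u:x(u)\ne y(u)}b_u(x)$ for all $y$. Then, under any product measure, $f$ deviates from its median by $t$ or more with probability at most $4e^{-t^2/(4v^2)}$.

Our $f$ is a maximum over $h\in H$ of a sum whose $i$th term depends on $x$ only through its values on $B_i$ and has modulus at most $2\|D_ih\|_2$. With $h$ a maximizer for $x$, we can take $b_u=4\sum_{i:u\in B_i}\|D_ih\|_2$. Then $\|b\|_1\le12$, and $\|b\|_\infty\le16/d$ by \eqref{eq:spread}, so $v^2=192/d$ works. Integrating the tail shows that mean and median differ by at most $Cd^{-1/2}$.
\end{proof}

This does not yet imply concentration of $t^\star$. For that we need $\bar Z_\tau$ to decrease at a definite rate in $\tau$, which requires a lower bound on $\bar M$.

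\subsection{Bounded certificates force injectivity}

Neighboring gradient directions are dependent, so we isolate the part of $s_i$ that belongs to the stencil $B_i$ alone. Give each pixel two independent values $V_u^+,V_u^-$ with law $\nu$. For a vector $\sigma$ of signs put $V^\sigma=(V_u^{\sigma_u})_u$, and define
\[
\Theta_i=2^{-|B_i|}\sum_{\sigma\in\{\pm1\}^{B_i}}\Big(\prod_{u\in B_i}\sigma_u\Big)s_i(V^\sigma).
\]
Clearly $\|\Theta_i\|_2\le1$. Let $\rho(\nu)$ be the minimum of $\EE|\inner{\Theta_i}{v}|$ over unit vectors $v$ and over the stencil types of the regularizer. It does not depend on $N$ or $\A$.

\begin{lemma}\label{lem:rho}
If $\nu$ is admissible, then $\rho(\nu)>0$. Moreover, $\rho(\nu)\ge c$ in each of the following cases: \textup{L1} with symmetric $\nu$; \textup{ATV}; and \textup{ITV} with $\nu$ the law of $e^{-bU}$, where $U$ is uniform on $[0,1]$ and $b\ge C$.
\end{lemma}

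\begin{proof}
For one pixel, $|\Theta_i|=1$ when the two values have opposite signs. For two pixels, $|\Theta_i|=1/2$ when $V_1^-<V_2^-<V_1^+<V_2^+$, which has probability $1/24$.

For three pixels, $s_i(x_1,x_2,x_3)$ is the direction of $(x_2-x_1,x_3-x_1)$. Suppose $\inner{\Theta_i}{v}=0$ almost surely. Then this holds at every point of $(\operatorname{supp}\nu)^6$ at which none of the eight triples is constant, since $\Theta_i$ is continuous there. The support has no isolated points, so it contains a point $x$ and points $x'\ne x$ tending to $x$ from one side. Fix three distinct support points other than $x$ as the values $V^-$. As the values $V^+$ take in turn
\[
(x,x',x),\qquad(x',x,x'),\qquad(x,x,x'),\qquad(x',x',x).
\]
Then $s_i(V^+)$ runs through the four vectors $\pm e_1,\pm e_2$. As $x'\to x$, the other seven terms have the same limits in all four cases. So $\pm v_1,\pm v_2$ are all equal, and $v=0$. Compactness of the unit circle gives $\rho(\nu)>0$.

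Finally, let $V_u^\pm=e^{-bU_u^\pm}$ and $b\to\infty$. Then $s_i(V^\sigma)$ tends to $-(e_1+e_2)/\sqrt2$, $e_1$ or $e_2$ according as the first, second or third value is largest. On the event $V_1^+>V_2^+>V_3^+>\max_uV_u^-$, the limit of $8\Theta_i$ is $e_2+(e_1+e_2)/\sqrt2$ if $V_1^-$ is the largest of the values $V^-$, and $e_2-e_1$ if $V_2^-$ is. Both cases have positive probability, and the two vectors span $\RR^2$. Bounded convergence gives $\liminf_{b\to\infty}\rho(\nu)>0$.
\end{proof}

\begin{lemma}\label{lem:inj}
For $0\le p<p'\le1$,
\[
\bar Z_2(p')\ge\frac{\rho(\nu)}{10}\,(p'-p)^6-3\bar M(p).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=p'-p$. Take uniform variables $U_u\in[0,1]$, uniform signs $\sigma_u$ and values $V_u^\pm$, all independent. Let $S=\{u:U_u\le p\}$ and $S'=\{u:U_u\le p'\}$. Realize $X_{p'}$ as $V^\sigma$ on $S'$ and zero elsewhere.

A stencil meets at most nine others, so the stencils can be partitioned into ten families, each consisting of disjoint stencils. Fix one family $\mathcal C$ and set
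\[
J=\{i\in\mathcal C:B_i\subset S'\},\quad \zeta_i=\prod_{u\in B_i}\sigma_u,\quad \theta_i(h)=\inner{\Theta_i}{D_ih},\quad P(h)=2\sum_{i:B_i\cap S'=\emptyset}\|D_ih\|_2 .
\]
Condition on $S'$ and $V^\pm$. Then $\zeta=(\zeta_i)_{i\in J}$ consists of independent uniform signs. Expand $s_i(X_{p'})$ in the monomials $\prod_{u\in T}\sigma_u$ with $T\subset B_i$. Given $\zeta$, such a monomial has mean zero unless $T$ is a union of stencils from $J$. As no stencil contains another, only $T=\emptyset$ and, for $i\in J$, $T=B_i$ remain. Jensen's inequality gives
\[
\EE_\sigma Z_2(X_{p'})\ge\EE_\zeta\max_{h\in H}\Big[\ell(h)+\sum_{i\in J}\zeta_i\theta_i(h)-P(h)\Big],
\]
where $\ell$ is linear and does not depend on $\zeta$. We now make three changes, none of which increases the right side.

First, we delete $\ell$. The substitution $(h,\zeta)\to(-h,-\zeta)$ shows that the right side is an even function of $\ell$, and it is also convex in $\ell$.

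Second, we replace each $\theta_i$ by $|\theta_i|$. This is the contraction principle. It follows one index at a time from
\begin{equation}\label{eq:contr}
\max(g+|\theta|)+\max(g-|\theta|)\le\max(g+\theta)+\max(g-\theta),
\end{equation}
which holds for continuous $g,\theta$ on a compact set because $|\theta(h)|-|\theta(h')|\le|\theta(h)-\theta(h')|$.

Third, let $b_i$ be the indicator of $B_i\cap S=\emptyset$. Given $S'$, the $b_i$ with $i\in J$ are independent, with means $\bar b_i=(\varepsilon/p')^{|B_i|}\ge\varepsilon^3$. We replace $\zeta_i$ by $\bar b_i-b_i$. This is allowed because the maximum is convex in each $\zeta_i$, and a uniform sign maximizes the mean of a convex function among centered variables in $[-1,1]$.

Removing the conditioning, we have shown that
\[
\bar Z_2(p')\ge\EE\max_{h\in H}\Big[\sum_{i\in J}(\bar b_i-b_i)|\theta_i(h)|-P(h)\Big].
\]
Insert a vector $h_S\in H$ that depends only on $S$ and minimizes $\sum_ib_i\|D_ih\|_2$. This minimum has mean $\bar M(p)$. Since $|\theta_i(h)|\le\|D_ih\|_2$ and $S\subset S'$, we get
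\[
\bar Z_2(p')\ge\varepsilon^3\,\EE\sum_{i\in J}|\theta_i(h_S)|-3\bar M(p).
\]
Given $S$, each $i\in\mathcal C$ lies in $J$ with probability at least $\varepsilon^3$. Also $\Theta_i$ is independent of $(S,S')$. The first term is therefore at least $\rho(\nu)\varepsilon^6\,\EE R_{\mathcal C}(h_S)$. Averaging over the ten families and using $R(h_S)=1$ completes the proof.
\end{proof}

\subsection{Uniqueness conditions for L1, ATV and ITV}

\begin{theorem}\label{thm:class}
Let $\A$ satisfy \eqref{eq:spread}, let $\nu$ be admissible, let $0<\varepsilon<1$, and put $\eta=\rho(\nu)\varepsilon^6/60$. There are a density $p_0$ and numbers $\tau(p)\in[0,2]$ with the following property. For every $p\notin(p_0,p_0+\varepsilon)$ and $0<\gamma\le1$, with probability at least $1-C\exp(-cd\eta^2\gamma^2)$:
\begin{enumerate}
\item[(i)] $|\min(t^\star(X_p),2)-\tau(p)|\le\gamma$;
\item[(ii)] if $t^\star(X_p)\le2$, then \textup{(C2)} holds, and indeed $R_{I^c}(h)\ge\frac\eta2R(h)$ for all $h\in\ker\A$.
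\end{enumerate}
\end{theorem}

\begin{proof}
Choose $p_0$ with $\bar M(p_0)=\eta$. If $p\ge p_0+\varepsilon$, then Lemma~\ref{lem:inj} gives
\begin{equation}\label{eq:above}
\bar Z_2(p)\ge6\eta-3\eta=3\eta .
\end{equation}
By Lemmas~\ref{lem:conc} and~\ref{lem:dual}, $t^\star(X_p)>2$ with the required probability. Both claims then hold with $\tau(p)=2$.

If $p\le p_0$, then $\bar M(p)\ge\eta$, and (ii) follows from Lemma~\ref{lem:conc}. For $\tau<\tau'$ we have $Z_{\tau'}\le Z_\tau-(\tau'-\tau)M$, and hence
\[
\bar Z_{\tau'}(p)\le\bar Z_\tau(p)-(\tau'-\tau)\eta .
\]
The function $\tau\mapsto\bar Z_\tau(p)$ is continuous, and $\bar Z_0(p)\ge0$ because $H$ is symmetric. Let $\tau(p)$ be the largest $\tau\in[0,2]$ with $\bar Z_\tau(p)\ge0$. If $\tau(p)-\gamma\ge0$, then $\bar Z_{\tau(p)-\gamma}(p)\ge\gamma\eta$. If $\tau(p)+\gamma\le2$, then $\bar Z_{\tau(p)}(p)=0$, so $\bar Z_{\tau(p)+\gamma}(p)\le-\gamma\eta$. Lemmas~\ref{lem:conc} and~\ref{lem:dual} turn these into the lower and upper bounds in (i). In the remaining cases the respective bound is trivial.
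\end{proof}

\begin{corollary}\label{cor:class}
Let $\A$ be the fan-beam matrix, let $\kappa=a/45$ and $\varepsilon=K^{-\kappa}$, and let $\nu$ be admissible. For all $p$ outside one interval of length $\varepsilon$, two independent samples $X,X'$ of $X_p$ satisfy the following with probability at least $1-C\exp(-c\rho(\nu)^2K^\kappa)$:
\begin{enumerate}
\item[(i)] if $t^\star(X)<1-\varepsilon$, then $X'$ satisfies \textup{(C1)} and \textup{(C2)} and is the unique minimizer;
\item[(ii)] if $t^\star(X)>1+\varepsilon$, then $X'$ is not a minimizer;
\item[(iii)] if $X'$ is a minimizer, then it satisfies \textup{(C2)}.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:spread} we may take $d=cK^{15\kappa}$. Apply Theorem~\ref{thm:class} to both images with $\gamma=\varepsilon/2$, and then use Lemma~\ref{lem:dual} and Theorem~\ref{thm:JKL}.
\end{proof}

For ITV, part (iii) proves the injectivity half of the conjecture of \cite{JKL} in the average case. Parts (i) and (ii) prove the certificate half unless the test value is within $\varepsilon$ of one. The exceptional interval can be ruled out by a second test: by \eqref{eq:above}, a value $t^\star\le2$ at density $p+\varepsilon$ shows that $p<p_0$, with the same error probability.

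\section{Phase transitions}\label{sec:phase}

\subsection{Sharpness}

Corollary~\ref{cor:class} leaves open that $\tau(p)$ stays close to one over a long range of densities. We exclude this for classes in which the density can be increased with little or no change in the existing gradient directions.

\begin{theorem}\label{thm:sharp}
Let $\A$ satisfy \eqref{eq:spread} and let $0<\varepsilon<1$. Consider one of the following:
\begin{enumerate}
\item[(a)] \textup{L1} with a symmetric admissible $\nu$;
\item[(b)] \textup{ATV} with any admissible $\nu$;
\item[(c)] \textup{ITV} with the truncated log-uniform images $X_p(u)=e^{-\beta U_u}\mathbf 1\{U_u\le p\}$, where the $U_u$ are independent and uniform on $[0,1]$, and $\beta\ge C\varepsilon^{-8}$.
\end{enumerate}
There is a density $p_c$ such that, for each $p$, with probability at least $1-C\exp(-cd\varepsilon^{14})$:
\begin{enumerate}
\item[(i)] if $p<p_c$, then $t^\star(X_p)\le1-c\varepsilon^7$, \textup{(C2)} holds, and $X_p$ is the unique minimizer;
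\item[(ii)] if $p>p_c+\varepsilon$, then $X_p$ is not a minimizer.
\end{enumerate}
For the fan-beam matrix and $\varepsilon\ge K^{-\kappa}$, this probability is at least $1-C\exp(-cK^\kappa)$.
\end{theorem}

\begin{proof}
In cases (a) and (b), the law of $(s_i(X_p))_i$ depends on $\nu$ only through $\nu((0,\infty))$. So in all cases we may assume
\[
X_p(u)=\sigma_ue^{-\beta U_u}\mathbf 1\{U_u\le p\},
\]
with independent, identically distributed signs $\sigma_u$, and with $\beta=1$ in (a) and (b). By Lemma~\ref{lem:rho}, the gray value law at any density $p\ge\varepsilon$ has $\rho\ge\rho_0$ for an absolute $\rho_0>0$. Put $\eta=\rho_0\varepsilon^6/60$ and $\gamma=\varepsilon\eta/12$. We claim that
\begin{equation}\label{eq:gain}
\bar Z_1(p')\ge\bar Z_1(p)+\frac\varepsilon3\bar M(p)-\gamma\qquad\text{whenever } p+\varepsilon\le p'\le1 .
\end{equation}
To see this, condition on $X_p$, take a maximizer $h$ for $Z_1(X_p)$, and insert it in the definition of $Z_1(X_{p'})$.

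Let $i\notin I(X_p)$. The values of $X_{p'}$ on $B_i$ are conditionally independent and identically distributed, and $i\in I(X_{p'})$ with probability at least $\varepsilon$. On that event the $i$th term changes from $-\|D_ih\|_2$ to $\inner{s_i(X_{p'})}{D_ih}$. Cyclic permutations of the values on $B_i$, or a change of sign in case (a), preserve the law and the event. The resulting two or three vectors $D_iX_{p'}$ sum to zero, so one of them has a nonnegative inner product with $D_ih$. The new term thus has conditional mean at least $-\frac23\|D_ih\|_2$. Together these indices gain at least $\frac\varepsilon3M(X_p)$ in expectation.

Let $i\in I(X_p)$. New values have smaller modulus than old ones, so $s_i$ is unchanged in cases (a) and (b). In case (c) it can change only if $X_p$ has a zero on $B_i$, and then $\|D_iX_p\|_2\ge e^{-\beta p}/\sqrt2$. There are at most two such zeros. At each, the new value has conditional mean at most $e^{-\beta p}/(\beta(1-p))\le e^{-\beta p}/(\beta\varepsilon)$. It follows that
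\[
\EE\big[\|s_i(X_{p'})-s_i(X_p)\|_2\,\big|\,X_p\big]\le\frac{2\,\EE[\|D_i(X_{p'}-X_p)\|_2\mid X_p]}{\|D_iX_p\|_2}\le\frac8{\beta\varepsilon}\le\gamma .
\]
Since $R(h)=1$, these indices lose at most $\gamma$ in total. This proves \eqref{eq:gain}.

Choose $p_0$ with $\bar M(p_0)=\eta$, and let $p_c$ be the infimum of
\[
\{p\in[0,p_0]:\bar Z_1(p)\ge-\gamma\}\cup\{p_0\}.
\]
If $p<p_c$, then $\bar Z_1(p)<-\gamma$. If $p>p_c+\varepsilon$, the set contains some $p_1\le p-\varepsilon$. When $p_1=p_0$, Lemma~\ref{lem:inj} gives $\bar Z_1(p)\ge\bar Z_2(p)\ge3\eta$. Otherwise \eqref{eq:gain} gives $\bar Z_1(p)\ge-\gamma+4\gamma-\gamma$. In both cases $\bar Z_1(p)\ge\gamma$. Now apply Lemma~\ref{lem:conc} with $t=\gamma/2$, followed by Lemma~\ref{lem:dual} and Theorem~\ref{thm:JKL}.
\end{proof}

\subsection{Location}

We finally bound the critical density from below. As in average-case results for incoherent dictionaries \cite{Tro}, a random support allows far more nonzeros than the worst-case estimate \eqref{eq:spread} would.

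\begin{theorem}\label{thm:location}
Let $\A$ be the fan-beam matrix and $C_0=4+8/a$. Suppose that
\[
K\ge(\log N)^{C_0},\qquad p\le p_*:=\frac KN(\log N)^{-C_0}.
\]
Let $S$ contain each pixel independently with probability $p$. With probability at least $1-C\exp(-cK^{a/3})$, every image supported in $S$ satisfies \textup{(C1)} and \textup{(C2)} for \textup{L1}, \textup{ATV} and \textup{ITV}. The densities $p_0$ and $p_c$ constructed above are at least $p_*$.
\end{theorem}

\begin{proof}
Put $L=(\log N)^{2/a}$, so that $2\le L\le K^{1/3}$. Let $\mathcal V$ be one of the spaces $\ker\A$, $\partial_1\ker\A$, $\partial_2\ker\A$, and let $\mathcal B$ be its $\ell^1$ unit ball. By Theorem~\ref{thm:spread}(i) and the Hahn--Banach theorem, there are numbers $E(v,u)$ with
\[
f(v)=\sum_uE(v,u)f(u)\quad\text{for all }f\in\mathcal V,\qquad |E(v,u)|\le CL^{-a}w(u,v).
\]
By \eqref{eq:F}, $F_b(u,v)^2\le Cb^2|u-v|^{-2}+CF_b(u,v)/K$ for $u\ne v$. Summing over $v$ and using the symmetry of $F_b$ gives
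\[
\sum_vE(v,u)^2\le CL^2\big(L^2\log N+LN/K\big)\le CL^4(N/K)\log N .
\]
Let $\xi_v$ be Bernoulli variables with mean $p$ and $\sigma_v$ uniform signs, all independent. Symmetrization and \eqref{eq:contr} give
\[
\EE\max_{f\in\mathcal B}\sum_v\xi_v|f(v)|\le p+2\,\EE\max_{f\in\mathcal B}\sum_v\sigma_v\xi_vf(v)\le p+2\,\EE\max_u\Big|\sum_v\sigma_v\xi_vE(v,u)\Big|.
\]
By Bernstein's inequality and a union bound over the $O(N^2)$ points $u$, the right side is at most
\[
p+CL^2\sqrt{pN/K}\,\log N+CL^{-a}\log N\le C/\log N .
\]
A stencil based at $v$ can meet $S$ only if $S$ contains one of $v$, $v+e_1$, $v+e_2$. Apply the estimate to these three shifts of $S$ and, for TV, use Theorem~\ref{thm:spread}(ii). We obtain
\[
1-\bar M(p)=\EE\max_{h\in H}\sum_{i:B_i\cap S\ne\emptyset}\|D_ih\|_2\le C/\log N\le1/6 .
\]
By Lemma~\ref{lem:conc}, this maximum is at most $1/3$ with the stated probability. Then $Z_1(x)\le-1/3$ for every $x$ supported in $S$, and Lemma~\ref{lem:dual} applies. For the last claim, all $p\le p_*$ satisfy $\bar M(p)\ge5/6$ and $\bar Z_1(p)\le1-2\bar M(p)\le-2/3$.
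\end{proof}

Conversely, if $|S|>m$, some nonzero null vector is supported in $S$, and $X_p$ violates (C2). Since $m/n$ is of order $K/N$, Theorem~\ref{thm:location} is optimal up to the logarithmic factor. In the phase diagrams of \cite{JKL}, $K$ is a fixed fraction of $N$. In that regime the width $K^{-\kappa}$ is negligible compared with $p_c$ as $N\to\infty$.

\section{Conclusion}\label{sec:conclusion}

For fan-beam CT, the uniqueness conditions of \cite{JKL} extend from single images to image classes. Outside two short intervals, one conic program for one sample decides recoverability of the class, for isotropic as well as anisotropic TV. For \textbf{signed-spikes} with L1, and for continuous \textbf{truncated-uniform} images with ATV, the transition region occupies a vanishing fraction of the phase diagram.

Several questions remain open. The exponent $\kappa$ is very small, so our results are asymptotic and do not explain the width of one or two views observed at $N=64$. The critical density is located only up to logarithmic factors. For ITV, Corollary~\ref{cor:class} holds for every continuous gray value law, but sharpness in the density is proved only for high-contrast images, with a width of order $\beta^{-1/8}+K^{-\kappa}$. Our arguments do not give a sharp transition for nonnegative spikes with L1, for finitely many gray values, or for the \textbf{alternating-projection} classes of \cite{JKL}.

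\end{document}
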